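\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\br}[1]{\big\langle\!\big\langle #1\big\rangle\!\big\rangle}

\title{Distributed Boosting of Multi-agent Systems Using Local Comparisons:\\
Convergence, Optimal Loss and Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distributed boosting schemes for non-convex cooperative multi-agent optimization. Their existing convergence theorem rests on an assumption about the generated trajectory and gives no guarantee of escape from a local optimum. We remove that assumption and add such a guarantee by means of a \emph{local comparison}. On any network, $t$ rounds of communication between neighbors combine the current state with $n$ arbitrary boosted trials. In expectation, the result is as good as the best of them, up to a normalized loss $O(\log(n+1)/t)$ that does not depend on the number of agents, the diameter or the spectral gap. It also competes with every region-by-region combination of the trials. No distributed algorithm has a loss of smaller order. With random trials, the objective value converges almost surely to the global maximum. On a family of bounded-degree networks, this convergence is uniform in the network size exactly when the family is hyperfinite, and on other families no distributed algorithm achieves it.
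\end{abstract}

\section{Introduction}

In cooperative multi-agent optimization, $N$ agents each choose a local state and communicate with their neighbors in order to maximize one shared objective. When the objective is non-convex, a distributed method has three tasks: (i) to converge, (ii) to generate alternatives to the local optimum it has found, and (iii) to decide which alternatives to keep. The third task appears to need global information. An agent sees only a small part of the objective, and if neighbors keep different alternatives, the resulting mixture can be worse than all of them.

\subsection{Literature Review}

Distributed annealing reaches global optima asymptotically \cite{Swenson}. For finite state sets, local updates give near-optimal solutions on graphs of polynomial growth \cite{JKS}. Local partitioning gives approximation schemes on bounded-degree hyperfinite graphs \cite{HKNO}. The last two approaches solve small pieces of the problem exactly, and they need a graph that can be cut cheaply into such pieces.

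Combining candidate solutions is known in centralized optimization as a fusion move \cite{Fusion}. In a network, candidates can be compared exactly by summing the objective along a spanning tree, in time proportional to the diameter. Comparing them inside the clusters of a low-diameter decomposition \cite{MPX} takes $O(\delta^{-1}\log N)$ rounds for a normalized loss $\delta$. The closest size-independent result known to us is that of Cs\'oka \cite{Csoka}. He showed that, on bounded-degree graphs, knowing the statistics of the input does not help local algorithms that share a random seed. That result is qualitative and does not determine how many rounds are needed.

\subsection{Background work}

Boosting functions were introduced by Sun, Cassandras and Gokbayrak \cite{Sun}. At a local optimum, the agents temporarily follow a modified gradient. A central controller then compares the new outcome with the old one and keeps the better of the two.

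Welikala and Cassandras \cite{WC} proposed a distributed boosting scheme (DBS), which gives up this reset, and a variable step size for it. Their Theorems 1 and 2 assert that the direction followed by each agent, normal or boosted, tends to zero. Besides smoothness, boundedness and exchange of gradients, they assume that certain sums of uncontrolled terms along the trajectory are non-negative (their Assumption 3). They also assume a lower bound on the gain of each step (their Assumptions 4 and 5). This lower bound must be uniform in time for the theorems to hold; see Remark~\ref{rm:example}.

\subsection{Contributions}

We add occasional local comparisons to the iteration of \cite{WC}. Our main result, Theorem~\ref{th:main}, proves convergence without the trajectory assumption, even if boosting and comparisons never stop. It also bounds the limit value from below by the best combination of the trials, at a loss of order $\log(n+1)/t$ per comparison. Thus the $\log N$ of the decomposition method is replaced by the logarithm of the number of candidates, which can be two. Theorem~\ref{th:lower} shows that this order is optimal among all distributed algorithms.

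Theorem~\ref{th:global} shows that a trial needs to succeed in only one region at a time. The regions may have any size and need not be known. Theorem~\ref{th:iff} identifies the network families on which the global maximum can be approached at a size-independent rate, and shows that one fixed scheme does so on all of them. The sufficiency of hyperfiniteness is in line with \cite{JKS,HKNO}; the main point of that theorem is its necessity.

Several tools are borrowed. The comparison uses the uniform labeling relaxation of Kleinberg and Tardos \cite{KT} and rounding by exponential clocks \cite{BNS}. Its iteration adapts Sherman's area-convex regularization \cite{Sherman}, with an extrapolation step as in \cite{CP}. The necessity proof adapts the square-root argument for positive definite kernels in \cite{Tu}. We prove the versions that we need.

\subsection{Organization}

Section~\ref{sec:problem} states the problem and the scheme. Section~\ref{sec:conv} constructs the comparison and proves the main theorem and the lower bounds. Section~\ref{sec:global} applies the results to global optimization, and Section~\ref{sec:end} concludes.

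\section{Problem formulation}\label{sec:problem}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a fixed undirected graph on $\mathcal V=\{1,\dots,N\}$. Agent $i$ has a state $s_i\in\R^m$, a set of neighbors $B_i$ and a closed neighborhood $\bar B_i=B_i\cup\{i\}$. The goal is to maximize
\begin{equation}\label{eq:H}
H(\mb s)=\sum_{i\in\mathcal V}H_i(\mb s),\qquad \mb s=(s_1,\dots,s_N)\in\R^{mN},
\end{equation}
where $H_i$ depends only on the states of the agents in $\bar B_i$. The separable objectives of \cite{Sun,WC} reduce to this form (Section~\ref{sec:disc}).

\subsection{Distributed gradient steps}

At update $k=0,1,\dots$, agent $i$ moves from $s_{i,k}$ to
\begin{equation}\label{eq:update}
s_{i,k}+\beta_{i,k}v_{i,k},
\end{equation}
with step size $\beta_{i,k}\in\R$ and direction $v_{i,k}\in\R^m$. In \cite{WC}, the direction is $d_{i,k}=\nabla_iH_i(\mb s_k)$ in the \emph{normal mode} and a boosted gradient $\hat d_{i,k}$ in the \emph{boosting mode}. We allow any direction, including
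\[
g_{i,k}=\nabla_iH(\mb s_k)=\sum_{j\in\bar B_i}\nabla_iH_j(\mb s_k).
\]
Agents may change modes at any time, independently of each other.

\subsection{Escaping local optima using trial states}

\subsubsection{Trials and patchworks}

A \emph{trial} is a global state of which each agent stores its own component. Trials can be generated in any way, for example by running a boosting function on a copy of the state with unrestricted step sizes. The current state $\mb s^0$ and the trials $\mb s^1,\dots,\mb s^n$ are the \emph{candidates}. A \emph{labeling} $\mb a\in\{0,\dots,n\}^{\mathcal V}$ defines the \emph{patchwork} $\mb s^{\mb a}=(s_1^{a_1},\dots,s_N^{a_N})$.

\subsubsection{A boosting scheme}

Fix a finite or infinite sequence $0=k_0<k_1<k_2<\cdots$ and positive integers $n_\nu,t_\nu$ for $\nu\ge1$. Just before update $k_\nu$, the agents carry out \emph{comparison} $\nu$. They take $n_\nu$ trials, communicate for $t_\nu$ rounds, and replace the current state by a patchwork. We write $\mb s_k$ for the state from which update $k$ is made, so $\mb s_{k_\nu}$ is the output of comparison $\nu$. With no comparisons, and with the step size \eqref{eq:step} below, we recover the iteration of \cite{WC}.

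\subsubsection{Convergence criteria}

The criteria of \cite{WC} ask that $v_{i,k}\to0$ whatever modes the other agents are in. Their purpose is stationarity, that is, $g_{i,k}\to0$. We establish both, and we also bound $\lim_kH(\mb s_k)$ from below.

\section{Convergence analysis through local comparisons}\label{sec:conv}

The first assumption is Assumption 1 of \cite{WC}.

\begin{assumption}\label{as:1}
Each $H_i$ takes values in $[0,M]$ and has a $K_i$-Lipschitz gradient, where $M,K_i>0$.
\end{assumption}

For $j\in B_i$, let $\omega_{ij}$ be the supremum of the change in $H_i$ that can be caused by changing $s_j$ alone. Choose weights $w_{ij}=w_{ji}\ge\omega_{ij}+\omega_{ji}$, and put
\[
w_i=M+\sum_{j\in B_i}w_{ij},\qquad W=\sum_iw_i,\qquad
\cut(\mb a)=\sum_{\{i,j\}\in\mathcal E:\ a_i\ne a_j}w_{ij}.
\]
The choice $w_{ij}=2M$ is always valid. Hence one can take $W=O(NM)$ if the average degree is bounded. The same holds on dense graphs with $\sum_j\omega_{ij}=O(M)$. A \emph{normalized} loss is a loss divided by $W$.

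\begin{assumption}\label{as:2}
Agent $i$ obtains $\nabla_iH_j$ and $K_j$ for $j\in\bar B_i$. If comparisons are used, it can also evaluate $H_i$ at the candidates, it knows $M$ and its weights $w_{ij}$, and all agents share a random seed.
\end{assumption}

Each comparison uses fresh random numbers from the seed, independent of its candidates and of everything that precedes it. Theorem~\ref{th:lower} shows that the seed is necessary.

\subsection{Analysis of one update}

We keep the step size of \cite{WC}. With $L_i=\sum_{j\in\bar B_i}K_j$, the step size and its \emph{gain} are
\begin{equation}\label{eq:step}
\beta_{i,k}=\frac{v_{i,k}^Tg_{i,k}}{L_i\|v_{i,k}\|^2},\qquad
\Delta_{i,k}=\frac{(v_{i,k}^Tg_{i,k})^2}{2L_i\|v_{i,k}\|^2}=\frac{L_i}{2}\|\beta_{i,k}v_{i,k}\|^2.
\end{equation}
Both are set to zero if $v_{i,k}=0$. The gain is denoted $\tilde\Delta^*_{i,k}$ in \cite{WC}. The next lemma is the standard summation argument for parallel block updates (compare \cite{RT}).

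\begin{lemma}\label{lm:ascent}
Update $k$ increases $H$ by at least $\sum_i\Delta_{i,k}$.
\end{lemma}

\begin{proof}
Let $u_i=\beta_{i,k}v_{i,k}$. By Assumption~\ref{as:1}, $H_j$ increases by at least
\[
\sum_{i\in\bar B_j}\Big(u_i^T\nabla_iH_j(\mb s_k)-\frac{K_j}{2}\|u_i\|^2\Big).
\]
Summing over $j$ and exchanging the sums gives $\sum_i(u_i^Tg_{i,k}-\frac{L_i}2\|u_i\|^2)=\sum_i\Delta_{i,k}$.
\end{proof}

\subsection{Analysis of one comparison}

Fix the candidates and the number of rounds $t$. After exchanging candidate states with its neighbors, agent $i$ forms the vector $r_i\in[0,M]^{n+1}$ with entries $r_{i,a}=H_i(\mb s^a)$. Changing the neighbors' states one at a time gives $|H_i(\mb s^{\mb a})-r_{i,a_i}|\le\sum_{j\in B_i:\,a_j\neq a_i}\omega_{ij}$. Therefore
\begin{equation}\label{eq:seam}
\Big|H(\mb s^{\mb a})-\sum_ir_{i,a_i}\Big|\le\cut(\mb a).
\end{equation}

Agent $i$ maintains a probability vector $x_i\in\R^{n+1}$ and, for each $j\in B_i$, a vector $y_{ij}\in[-1,1]^{n+1}$. Starting from $y_{ij}(0)=0$, it computes for $\ell=0,1,\dots$
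\begin{align}
z_i(\ell)&=(\ell+1)r_i-\sum_{j\in B_i}w_{ij}\Big(\sum_{l=1}^{\ell}y_{ij}(l)+y_{ij}(\ell)+\tfrac12y_{ij}(\ell)^2\Big),\label{eq:z}\\
x_i(\ell+1)&\propto\exp\big(z_i(\ell)/(20w_i)\big),\label{eq:x}\\
y_{ij}(\ell+1)&=\operatorname{clip}\left(\frac{\sum_{l=1}^{\ell+1}\big(x_i(l)-x_j(l)\big)}{x_i(\ell+1)+x_j(\ell+1)}\right).\label{eq:y}
\end{align}
All operations act entrywise, and $\operatorname{clip}$ is the projection onto $[-1,1]$. Note that $y_{ji}=-y_{ij}$. Only the vectors $x_i$ are transmitted, and the past enters only through running sums. Finally, agent $i$ adopts the candidate
\begin{equation}\label{eq:round}
\alpha_i=\arg\min_a\frac{\xi_a}{\bar x_{i,a}},\qquad\bar x_i=\frac1t\sum_{\ell=1}^tx_i(\ell),
\end{equation}
where $\xi_0,\dots,\xi_n$ are independent exponential variables of mean one, drawn from the shared seed.

\begin{lemma}\label{lm:relax}
For every labeling $\mb a$,
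\[
\sum_ir_i^T\bar x_i-\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\bar x_i-\bar x_j\|_1
\ \ge\ \sum_ir_{i,a_i}-2\cut(\mb a)-\frac{25W\ln(n+1)}{t}.
\]
\end{lemma}

\begin{proof}
Set $x_i(0)=x_i(1)$. Write
\[
\br{f}=\sum_i\sum_{j\in B_i}w_{ij}\sum_af_{ij,a},
\]
and inside such sums abbreviate $x_\ell=x_{i,a}(\ell)$ and $y_\ell=y_{ij,a}(\ell)$. With $\KL$ denoting relative entropy, put
\[
R_\ell=\sum_ir_i^Tx_i(\ell),\qquad D_\ell=\sum_iw_i\KL\big(x_i(\ell)\,\|\,x_i(\ell-1)\big).
\]
In particular, $D_1=0$.

\emph{Step 1: an edge potential.} For $\mu>0$, let $\phi(Y,\mu)=\max_{|y|\le1}(yY-\mu y^2/2)$. The maximizer is $y^*=\operatorname{clip}(Y/\mu)$. By strong concavity,
\begin{equation}\label{eq:sc}
\phi(Y,\mu)\ge yY-\tfrac\mu2y^2+\tfrac\mu2(y-y^*)^2\qquad(|y|\le1).
\end{equation}
Define
\[
\Phi_\ell=\sum_{\{i,j\}\in\mathcal E}w_{ij}\sum_a
\phi\Big(\sum_{l=1}^\ell\big(x_{i,a}(l)-x_{j,a}(l)\big),\ x_{i,a}(\ell)+x_{j,a}(\ell)\Big).
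\]
The maximizers in $\Phi_\ell$ are the numbers $y_{ij,a}(\ell)$. For $\ell\ge1$, apply \eqref{eq:sc} to each term of $\Phi_{\ell-1}$ with $y=y_{ij,a}(\ell)$. Since $y_{ji}=-y_{ij}$, this gives
\begin{equation}\label{eq:Phi}
\Phi_\ell-\Phi_{\ell-1}\le\br{y_\ell x_\ell-\tfrac12y_\ell^2(x_\ell-x_{\ell-1})-\tfrac12x_{\ell-1}(y_\ell-y_{\ell-1})^2}.
\end{equation}

\emph{Step 2: an agent potential.} Let
\[
\Lambda_\ell=\sum_i20w_i\ln\sum_a\exp\big(z_{i,a}(\ell)/(20w_i)\big).
\]
For any probability vector $u$, the $i$th term equals
\begin{equation}\label{eq:gibbs}
z_i(\ell)^Tu-20w_i\sum_au_a\ln u_a+20w_i\KL\big(u\,\|\,x_i(\ell+1)\big).
\end{equation}
Take $u=x_i(\ell+1)$ in both $\Lambda_\ell$ and $\Lambda_{\ell-1}$. By \eqref{eq:z},
\begin{equation}\label{eq:Lambda}
\Lambda_\ell-\Lambda_{\ell-1}=R_{\ell+1}-20D_{\ell+1}
-\br{x_{\ell+1}\big(2y_\ell-y_{\ell-1}+\tfrac12(y_\ell^2-y_{\ell-1}^2)\big)}.
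\end{equation}

\emph{Step 3: their sum.} Let $E_\ell=\Phi_\ell+\Lambda_\ell+\br{y_\ell x_{\ell+1}+\frac12y_\ell^2x_\ell}$. Adding \eqref{eq:Phi} and \eqref{eq:Lambda} and collecting terms yields
\[
E_\ell-E_{\ell-1}\le R_{\ell+1}-20D_{\ell+1}+\br{e_\ell},
\]
where
\[
e_\ell=-(y_\ell-y_{\ell-1})(x_{\ell+1}-x_\ell)-\tfrac12(y_\ell^2-y_{\ell-1}^2)(x_{\ell+1}-x_{\ell-1})-\tfrac12x_{\ell-1}(y_\ell-y_{\ell-1})^2.
\]
Use $\frac12|y_\ell^2-y_{\ell-1}^2|\le|y_\ell-y_{\ell-1}|$, and then maximize over $|y_\ell-y_{\ell-1}|$. This gives
\[
e_\ell\le\frac{\big(2|x_{\ell+1}-x_\ell|+|x_\ell-x_{\ell-1}|\big)^2}{2x_{\ell-1}}
\le\frac{6(x_{\ell+1}-x_\ell)^2+3(x_\ell-x_{\ell-1})^2}{2x_{\ell-1}}.
\]
Any two entries of $z_i(\ell)-z_i(\ell-1)$ differ by at most $M+7\sum_jw_{ij}\le7w_i$. Hence an entry of $x_i$ grows by a factor of at most $e^{7/20}<3/2$ per round. Moreover, Taylor's formula gives
\[
\KL(u\,\|\,u')\ge\sum_a\frac{(u_a-u'_a)^2}{2\max\{u_a,u'_a\}}.
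\]
It follows that $\br{e_\ell}\le6\cdot\frac94D_{\ell+1}+3\cdot\frac32D_\ell$. These two coefficients add up to $18\le20$. Summing over $\ell=1,\dots,t$ therefore gives $E_t\le E_0+\sum_{\ell=2}^{t+1}R_\ell$.

By \eqref{eq:gibbs}, $E_0=\Lambda_0\le R_1+20W\ln(n+1)$. Also $R_{t+1}\le NM$. Thus
\begin{equation}\label{eq:upper}
E_t\le t\sum_ir_i^T\bar x_i+NM+20W\ln(n+1).
\end{equation}

\emph{Step 4: a lower bound on $E_t$.} Put $W'=W-NM=\sum_i\sum_{j\in B_i}w_{ij}$. The last term of $E_t$ is at least $-W'$. Since $\phi(Y,\mu)\ge|Y|-\mu/2$,
\[
\Phi_t\ge t\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\bar x_i-\bar x_j\|_1-\tfrac12W'.
\]
By antisymmetry, $\sum_i\sum_{j\in B_i}w_{ij}y_{ij,a_i}(l)\le2\cut(\mb a)$ for every $l$. Hence
\[
\Lambda_t\ge\sum_iz_{i,a_i}(t)\ge t\Big(\sum_ir_{i,a_i}-2\cut(\mb a)\Big)-\tfrac32W'.
\]
Combine these three bounds with \eqref{eq:upper}, use $NM+3W'\le3W\le5W\ln(n+1)$, and divide by $t$.
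\end{proof}

The following property of the rounding is known \cite{KT,BNS}.

\begin{lemma}\label{lm:round}
For any probability vectors $\bar x_i$, the labels in \eqref{eq:round} satisfy
\[
\PP(\alpha_i=a)=\bar x_{i,a},\qquad\PP(\alpha_i\neq\alpha_j)\le\|\bar x_i-\bar x_j\|_1,
\]
with the convention $\xi_a/0=\infty$.
\end{lemma}

\begin{proof}
The variables $\xi_a/\bar x_{i,a}$ are independent exponentials with rates $\bar x_{i,a}$, which gives the first claim. If $\bar x_{i,a},\bar x_{j,a}>0$, conditioning on $\xi_a$ gives
\[
\PP(\alpha_i=\alpha_j=a)=\Big(\sum_b\max\Big\{\frac{\bar x_{i,b}}{\bar x_{i,a}},\frac{\bar x_{j,b}}{\bar x_{j,a}}\Big\}\Big)^{-1}
\ge\frac{\min\{\bar x_{i,a},\bar x_{j,a}\}}{\sum_b\max\{\bar x_{i,b},\bar x_{j,b}\}}.
\]
With $\tau=\frac12\|\bar x_i-\bar x_j\|_1$, the sum over $a$ is at least $(1-\tau)/(1+\tau)\ge1-2\tau$.
\end{proof}

Let $\mathcal F_\nu$ be the history up to and including the candidates of comparison $\nu$, and put
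\[
\epsilon_\nu=\frac{25W\ln(n_\nu+1)}{t_\nu}.
\]
By \eqref{eq:seam} and Lemma~\ref{lm:round}, the expected value of $H$ at the output is at least the left side in Lemma~\ref{lm:relax}. Applying that lemma, and then \eqref{eq:seam} again, we obtain
\begin{equation}\label{eq:compare}
\E\big[H(\mb s_{k_\nu})\mid\mathcal F_\nu\big]
\ge\max_{\mb a}\Big(\sum_ir_{i,a_i}-2\cut(\mb a)\Big)-\epsilon_\nu
\ge P_\nu-\epsilon_\nu,
\end{equation}
where, for the candidates of comparison $\nu$,
\[
P_\nu=\max_{\mb a}\big(H(\mb s^{\mb a})-3\cut(\mb a)\big)\ \ge\ \max_{0\le a\le n_\nu}H(\mb s^a).
\]
The last quantity is the value obtained by a central controller that keeps the best candidate.

\subsection{Convergence of the boosting scheme}

Call agent $i$ \emph{aligned} if, for some $\psi>0$ and all large $k$,
\begin{equation}\label{eq:aligned}
\Delta_{i,k}\ge\psi\|v_{i,k}\|^2.
\end{equation}
This is the gain bound in Assumptions 4 and 5 of \cite{WC}, with a constant that is uniform in $k$.

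Call agent $i$ \emph{regular} if there is $b<\infty$ with the following property. For every $k$, some $k'$ with $|k-k'|\le b$ has $v_{i,k'}=g_{i,k'}$, and no comparison lies between updates $k$ and $k'$. An agent can enforce regularity by its own schedule, and it may follow arbitrary boosted gradients at all other updates.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\sum_\nu\epsilon_\nu<\infty$. For every graph and every choice of modes, directions and trials, the following hold.
\begin{enumerate}
\item[(i)] $H(\mb s_k)$ converges almost surely to a limit $H_\infty$, and
$\E\sum_k\sum_i\Delta_{i,k}\le NM+\sum_\nu\epsilon_\nu$.
\item[(ii)] Almost surely, $v_{i,k}\to0$ for every aligned agent and $g_{i,k}\to0$ for every regular agent.
\item[(iii)] For every comparison $\nu$,
\[
\E[H_\infty\mid\mathcal F_\nu]\ge P_\nu-\sum_{\mu\ge\nu}\epsilon_\mu.
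\]
If there are infinitely many comparisons, then $H_\infty\ge\limsup_\nu P_\nu$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:ascent} and by \eqref{eq:compare} with the labeling $\mb a\equiv0$, the sequence
\[
X_k=H(\mb s_k)-\sum_{l<k}\sum_i\Delta_{i,l}+\sum_{\nu\ge1:\ k_\nu\le k}\epsilon_\nu
\]
is a submartingale. It is integrable because Lemma~\ref{lm:ascent} gives $\sum_i\Delta_{i,l}\le NM$. It is bounded above by a constant, so it converges almost surely. The inequality $\E X_k\ge\E X_0\ge0$ gives the bound in (i). The sum of the gains is therefore finite almost surely, and so $H(\mb s_k)$ converges.

In particular, $\Delta_{i,k}\to0$ for all $i$ almost surely. With \eqref{eq:aligned}, this proves the claim for aligned agents. By \eqref{eq:step}, the lengths of all steps also tend to zero. For a regular agent, we thus have $\|\mb s_k-\mb s_{k'}\|\to0$ and $\|g_{i,k'}\|^2=2L_i\Delta_{i,k'}\to0$. Since $\nabla H$ is Lipschitz, $g_{i,k}\to0$.

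For $k\ge k_\nu$, the submartingale property and \eqref{eq:compare} give
$\E[H(\mb s_k)\mid\mathcal F_\nu]\ge P_\nu-\sum_{\mu\ge\nu}\epsilon_\mu$.
Bounded convergence proves the first claim in (iii). If there are infinitely many comparisons, $H_\infty$ is measurable with respect to $\sigma(\bigcup_\nu\mathcal F_\nu)$. L\'evy's theorem then gives $\E[H_\infty\mid\mathcal F_\nu]\to H_\infty$ almost surely, which proves the second claim.
\end{proof}

\begin{remark}\label{rm:example}
With no comparisons, part (ii) gives the conclusions of Theorems 1 and 2 of \cite{WC} under \eqref{eq:aligned}, without their Assumption 3. In \cite{WC} the constant $\psi$ may depend on $k$, and in that form the conclusion can fail. Take two adjacent scalar agents with
\[
H_1=3+\cos s_1+\sin s_1-\sin s_2,\qquad H_2=3+\cos s_2+\sin s_2-\sin s_1,
\]
and $K_1=K_2=2$. These are local objectives, in the sense of \cite{WC}, for the separable objective $\sum_i(\cos s_i+\sin s_i)$. Start at $s_{i,0}=-1/2$ with $v_{i,k}=d_{i,k}$. Then \eqref{eq:step} gives $s_{i,k+1}=s_{i,k}-\frac14\sin s_{i,k}$, so $s_{i,k}\uparrow0$ and $\Delta_{i,k}=\frac18\sin^2s_{i,k}>0$. The uncontrolled term in their Assumption 3 equals the gain of the other agent, so their Assumptions 3 and 4 hold. However, $d_{i,k}=\cos s_{i,k}-\sin s_{i,k}\to1$.
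\end{remark}

\subsection{Optimality of the comparison}

In a \emph{$t$-round algorithm}, the output $s_i$ of agent $i$ is any measurable function of the graph, a shared seed, and the data of the agents within distance $t$ of $i$. The data of an agent are its local objective, its candidate states and its private random numbers. Computation and message size are unrestricted, and the output need not be a patchwork. The \emph{loss} is $\max_aH(\mb s^a)-\E H(\mb s)$.

\begin{theorem}\label{th:lower}
There are absolute constants $c,K>0$ such that the following hold on graphs of maximum degree three, with $m=1$, $M=5/2$, $K_i=K$ and $W\le18N$.
\begin{enumerate}
\item[(i)] For all $n\ge4$ and $t\ge1$, there is a graph on which every $t$-round algorithm has loss at least $cN\min\{1,\ln(n+1)/t\}$ on some problem with $n$ trials.
\item[(ii)] For every $t\ge1$, there is a graph on which every $t$-round algorithm without a shared seed has loss at least $cN$ on some problem with one trial.
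\end{enumerate}
\end{theorem}

\begin{proof}
We use cubic expanders. There is $h\in(0,1]$ such that, for every even $n'\ge4$, some cubic graph on $n'$ vertices has at least $h|S|$ edges leaving each set $S$ with $|S|\le n'/2$. For large $n'$ this follows from \cite{Bollobas}. For the finitely many other values, take any connected cubic graph and decrease $h$.

Fix a smooth $\chi:\R\to[0,1]$ supported in $(-\frac12,\frac12)$, with $\chi(0)=1$. Given rewards $\rho_{i,a}\in[0,1]$, define
\[
H_i(\mb s)=\sum_{a=0}^n\chi(s_i-a)\Big(\rho_{i,a}+\frac12\sum_{j\in B_i}\chi(s_j-a)\Big),\qquad\mb s^a=(a,\dots,a).
\]
The stated constants are valid, with $w_{ij}=2M$. Rounding every output to the nearest label does not decrease $H$, so we may assume that the output is a labeling $\mb a$. Its value is $\sum_i\rho_{i,a_i}+|\mathcal E|-\kappa$, where $\kappa$ counts the edges whose endpoints have different labels.

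(i) Let $n'$ be the largest even integer not exceeding $n$. Take an expander on $n'$ \emph{base} vertices, and put $R=\max\{0,\lfloor\log_2(n'/6)\rfloor\}$. Its balls of radius $R$ have at most $3\cdot2^R-2\le n'/2$ vertices. Replace each edge by a path of $\ell=\lfloor t/(R+1)\rfloor+1$ edges. Then $N\le\frac32n'\ell$.

One \emph{planted} label has reward $1$ at every base vertex. Each base vertex $v$ has a \emph{decoy} label, with reward $1$ at the base vertices within distance $R$ of $v$ in the expander. All other rewards are zero. Permute the names of the labels uniformly at random.

Since $\ell(R+1)>t$, exchanging the names of the planted label and the decoy of $v$ changes nothing that $v$ can see. Hence $v$ picks the planted label with probability at most $1/2$.

Let $Z$ be the set of base vertices that receive no reward. Let $S_v$ be the set of those that pick the decoy of $v$ and are rewarded. Then $|S_v|\le n'/2$, and the output falls short of the planted candidate by $|Z|+\kappa$. An expander edge leaving $S_v$ either has differently labeled endpoints or ends in $Z$. Therefore $h\sum_v|S_v|\le2\kappa+3|Z|$, and
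\[
\frac{n'}2\le\E\Big[|Z|+\sum_v|S_v|\Big]\le\frac4h\,\E\big[|Z|+\kappa\big].
\]
For some permutation, the loss is thus at least
\[
\frac{hn'}8\ge\frac{hN}{24}\min\Big\{1,\frac{R+1}t\Big\}.
\]
Finally, $R+1$ is at least an absolute constant times $\ln(n+1)$.

(ii) Take an expander with $N\ge72\cdot4^{2t}$. Let $b_i$ be independent bits with mean $p$, and put $\rho_{i,a}=\frac h{12}1_{\{a=b_i\}}$. The expected fraction $f(p)$ of agents that output $1$ is a polynomial in $p$. If $f(0)\ge\frac12$ or $f(1)\le\frac12$, the loss on the corresponding problem is at least $hN/24$.

Otherwise, $f(p)=\frac12$ for some $p$. Without a shared seed, outputs at distance greater than $2t$ are independent, so the fraction has variance at most $4^{2t}/N$. By Chebyshev's inequality, it lies in $[\frac13,\frac23]$ with probability at least $\frac12$. Hence $\E\kappa\ge hN/6$. The rewards total at most $hN/12$, so the loss is at least $hN/12$ for some choice of the bits.
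\end{proof}

\subsection{Discussion}\label{sec:disc}

\subsubsection{Separable objectives}

Suppose that, in place of \eqref{eq:H}, $H-H_i$ does not depend on $s_i$ for each $i$. Define
\[
U_i(\mb s)=M+H_i(s_1,\dots,s_i,0,\dots,0)-H_i(s_1,\dots,s_{i-1},0,\dots,0).
\]
The sum telescopes to $\sum_iU_i=H-H(0)+NM$. Each $U_i$ is local and satisfies Assumption~\ref{as:1} with constants $2M$ and $2K_i$. The results therefore apply with $U_i$ in place of $H_i$. In this case $g_i$ is the original normal direction $\nabla_iH_i$, so an agent that stays in the normal mode is automatically aligned.

\subsubsection{Scope}

Inequality \eqref{eq:compare} uses no smoothness. A comparison also preserves any constraints $s_i\in F_i$, convex or not, that the candidates satisfy. Theorem~\ref{th:main}, like the theorems it extends, concerns unconstrained updates on a fixed graph. Modes may change asynchronously, but comparisons follow a common schedule, and a single comparison is guaranteed only in expectation.

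\section{Application to global optimization}\label{sec:global}

\subsection{Trials that succeed region by region}

Fix a state $\mb s^\star$, such as a global maximizer, and a tolerance $\eta\ge0$. Let $\mathcal P$ be a partition of $\mathcal V$ into \emph{regions}, and let $\cut(\mathcal P)$ be the total weight of the edges between regions. A trial $\mb s^a$ \emph{succeeds on} a region $S$ if
\[
\sum_{i\in S}H_i(\mb s^a)\ge\sum_{i\in S}H_i(\mb s^\star)-\eta|S|.
\]
The agents need not know $\mb s^\star$, $\eta$ or $\mathcal P$.

\begin{theorem}\label{th:global}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold. Suppose that, for every comparison and every $S\in\mathcal P$, some trial succeeds on $S$ with probability at least $p$, conditionally on the history up to the current state $\mb s^0$. Then
\[
H(\mb s^\star)-\E H(\mb s_{k_\nu})\le\eta N+4\cut(\mathcal P)+(1-p)^\nu NM+\sum_{\mu=1}^\nu(1-p)^{\nu-\mu}\epsilon_\mu.
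\]
\end{theorem}

\begin{proof}
Consider comparison $\nu$. Let $\partial_S$ be the weight of the edges leaving $S$, so that $\sum_S\partial_S=2\cut(\mathcal P)$. Put
\[
G_S=\sum_{i\in S}\big(H_i(\mb s^\star)-H_i(\mb s^0)\big)-\eta|S|-2\partial_S.
\]
If $G_S>0$ and some trial succeeds on $S$, \emph{switch} $S$ to the label of such a trial. Give all other regions the label $0$. The cut of this labeling is at most the sum of $\partial_S$ over the switched regions. By the first inequality in \eqref{eq:compare},
\[
\E[H(\mb s_{k_\nu})\mid\mathcal F_\nu]\ge H(\mb s^0)+\sum_{S\text{ switched}}G_S-\epsilon_\nu.
\]
Let $T=H(\mb s^\star)-\eta N-4\cut(\mathcal P)$. Given the history up to $\mb s^0$, the last sum has expectation at least
\[
p\sum_S\max\{G_S,0\}\ge p\big(T-H(\mb s^0)\big).
\]
Lemma~\ref{lm:ascent} gives $H(\mb s^0)\ge H(\mb s_{k_{\nu-1}})$. Hence
\[
T-\E H(\mb s_{k_\nu})\le(1-p)\big(T-\E H(\mb s_{k_{\nu-1}})\big)+\epsilon_\nu.
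\]
Iterate this inequality and use $T-H(\mb s_0)\le NM$.
\end{proof}

\begin{remark}
Suppose that independent trials each succeed on any given region with probability $p_1$, and let $\delta\in(0,1)$. One comparison with $n=\lceil p_1^{-1}\ln(1/\delta)\rceil$ and $t=\lceil25\ln(n+1)/\delta\rceil$ leaves a gap of at most $\eta N+4\cut(\mathcal P)+2\delta W$. Neither $n$ nor $t$ depends on the number $J$ of regions. In contrast, if successes on different regions are independent and $p_1<1-\delta$, Hoeffding's inequality shows that one trial succeeds on a fraction $1-\delta$ of the regions with probability at most $e^{-2J(1-\delta-p_1)^2}$. A central controller that keeps whole trials needs exponentially many to find such a trial.
\end{remark}

\subsection{Networks that admit a size-independent rate}

A family of graphs is \emph{hyperfinite} \cite{Elek} if, for every $\delta>0$, there is $\sigma$ such that each member can be split into components of at most $\sigma$ vertices by deleting at most $\delta N$ edges. Grids of fixed dimension and planar graphs of bounded degree are examples.

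Call a problem \emph{$(m,K,M)$-admissible} if Assumption~\ref{as:1} holds with $K_i=K$ and $H$ attains its global maximum $H^*$ in $[0,1]^{mN}$. The \emph{basic scheme} uses
\[
\mb s_0=0,\qquad v_{i,k}=g_{i,k},\qquad w_{ij}=2M,\qquad k_\nu=\nu,\qquad n_\nu=1,\qquad t_\nu=\nu^2,
\]
with a fresh trial drawn uniformly from $[0,1]^{mN}$ at each comparison. Each agent stores $O(m)$ numbers for itself and for each neighbor.

\begin{theorem}\label{th:iff}
On every admissible problem, the basic scheme satisfies $\nabla H(\mb s_k)\to0$ and $H(\mb s_k)\to H^*$ almost surely. Moreover, for a family $\mathcal C$ of graphs with $|\bar B_i|\le q$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\mathcal C$ is hyperfinite.
\item[(b)] For all $(m,K,M)$, the basic scheme has $(H^*-\E H(\mb s_k))/N\to0$ uniformly over the admissible problems on $\mathcal C$.
\item[(c)] For all $(m,K,M)$ and $\delta>0$, there are $t$ and a $t$-round algorithm with $H^*-\E H(\mb s)\le\delta N$ on all admissible problems on $\mathcal C$.
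\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Fix $\delta>0$ and a partition into regions of size at most $\sigma$ with $\cut(\mathcal P)\le2M\delta N$. Let $\mb s^\star\in[0,1]^{mN}$ be a maximizer, and let $\eta=\delta$. Assumption~\ref{as:1} gives $\|\nabla H_i\|\le\sqrt{2KM}$, because a gradient step with step size $1/K$ increases $H_i$ by at least $\|\nabla H_i\|^2/(2K)$.

Put $\rho=\min\{1,\delta/\sqrt{2KMmq}\}$. A trial succeeds on $S$ if all its coordinates on $\bigcup_{i\in S}\bar B_i$ are within $\rho$ of those of $\mb s^\star$. This has probability at least $p=\rho^{mq\sigma}$. Since $W\le2qMN$, Theorem~\ref{th:global} gives
\[
\frac{H^*-\E H(\mb s_k)}N\le(1+8M)\delta+(1-p)^kM+50qM\sum_{\mu=1}^k\frac{(1-p)^{k-\mu}}{\mu^2}.
\]
The last two terms tend to zero uniformly over the problems, and $\delta$ is arbitrary.

A family consisting of one graph is hyperfinite. Hence $\E H(\mb s_k)\to H^*$ on every admissible problem. Since $H\le H^*$ and all agents are regular, Theorem~\ref{th:main} now gives the first assertion.

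(b)$\Rightarrow$(c). The state $\mb s_k$ of the basic scheme is computed in $O(k^3)$ rounds.

(c)$\Rightarrow$(a). Let $\theta_1,\dots,\theta_N$ be independent and uniform on $[0,1)$, and set
\[
H_i(\mb s)=\sum_{j\in B_i}\big[1+\cos2\pi(s_i-\theta_i-s_j+\theta_j)\big].
\]
This problem is $(1,8\pi^2q,2q)$-admissible, with maximizer $\theta$. Fix $\delta>0$, let $\mb s$ be the output of the algorithm in (c), and define
\[
C_{ij}=\E\cos2\pi(s_i-\theta_i-s_j+\theta_j),\qquad i,j\in\mathcal V.
\]
The matrix $C$ is an average of Gram matrices of unit vectors. It is therefore positive semidefinite with unit diagonal. By (c), $\sum_{\{i,j\}\in\mathcal E}2(1-C_{ij})\le\delta N$.

Suppose that $i$ and $j$ are at distance greater than $2t+2$. Add $\frac12$ modulo $1$ to $\theta_l$ for all $l$ within distance $t+1$ of $i$. This preserves the law of $\theta$, the value $\theta_j$, and every local objective seen by $i$ or $j$. It thus leaves $s_i$ and $s_j$ unchanged and reverses the sign of the cosine. Hence $C_{ij}=0$. Bounding row sums then gives $\|C\|\le q^{2t+2}$.

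Let $A=C^{1/2}$, with rows $A_i$. These are unit vectors, and $\|A_i-A_j\|^2=2(1-C_{ij})$. The probability vectors $\pi_i=(A_{il}^2)_{l\in\mathcal V}$ satisfy $\|\pi_i-\pi_j\|_1\le2\|A_i-A_j\|$. By the Cauchy--Schwarz inequality and $|\mathcal E|\le qN/2$,
\[
\sum_{\{i,j\}\in\mathcal E}\|\pi_i-\pi_j\|_1\le N\sqrt{2q\delta}.
\]
Choose a polynomial $f$ with $|f(\lambda)-\sqrt\lambda|\le\sqrt\delta$ on $[0,q^{2t+2}]$, and put $R=(2t+2)\deg f$. This radius does not depend on the graph. We have $\|A-f(C)\|\le\sqrt\delta$, and $f(C)_{il}=0$ when $l$ is farther than $R$ from $i$. Thus $\pi_i$ gives mass at most $\delta$ to such vertices $l$.

Apply Lemma~\ref{lm:round} to the vectors $\pi_i$ to obtain labels $\alpha_i\in\mathcal V$. Delete every edge whose endpoints have different labels. Also delete all edges at each vertex $i$ whose label is farther than $R$ from $i$. In expectation, and hence for some outcome, at most $(\sqrt{2q\delta}+q\delta)N$ edges are deleted. Each remaining component is a single vertex or lies in a ball of radius $R$, so it has at most $q^R$ vertices. Since $\delta$ is arbitrary, $\mathcal C$ is hyperfinite.
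\end{proof}

\section{Conclusion}\label{sec:end}

A distributed boosting scheme with local comparisons converges without the trajectory assumption of \cite{WC}. It matches a central controller up to a normalized loss of order $\log(n+1)/t$, which is optimal in the worst case over networks. It approaches the global maximum at a size-independent rate on every bounded-degree family where any distributed algorithm can. With uniform random trials that rate is slow, because their success probability is exponentially small in the size of a region. By Theorem~\ref{th:global}, a problem-specific boosting function speeds it up by raising this regional probability. Bounding that probability for the boosting functions used in coverage control, and extending the comparison to state-dependent graphs, remain open.

\end{document}
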